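# Partial observability beyond monotonicity: one hidden attribute versus two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michael showed that PAC learnable classes of monotone formulas stay learnable when attributes of the examples are hidden arbitrarily, and that some other classes cease to be *properly* learnable. We determine how far the first result extends to unate formulas, which are monotone in each attribute in a direction that the learner need not know.

Every PAC learnable class of unate formulas is learnable if each observation hides at most one attribute of unknown direction, along with any number of attributes of known direction. The bound of one is exact. With two hidden attributes, it is NP-hard to learn linear thresholds with bounded integer weights to a fixed constant error, *whatever the representation of the hypothesis*. This gives representation-independent hardness from the assumption RP ≠ NP alone. It answers a question of Michael, and it contradicts his claim that linear thresholds are learnable, unless RP = NP.

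Without unateness, every PAC learnable class can still be learned to error $1/3+\varepsilon$ under arbitrary masking. If the XOR-MAJ generator is pseudorandom, the constant $1/3$ is optimal, even when only one fixed attribute is ever hidden.

*Keywords:* Partial observability; Masking process; Autodidactic learning; Unate formula; Linear threshold; Representation-independent hardness

## 1. Introduction

An agent that learns from its own sensors must cope with readings in which some values are absent. The autodidactic model of Michael [15] adapts PAC learning [17] to this situation. An arbitrary process hides parts of each example, and the learner seeks a rule that rarely contradicts what is left visible. The central positive result of [15] is that hiding does no harm when concepts and hypotheses are monotone. Its negative results are that parities and monotone-term 1-decision lists are not properly learnable, unless RP = NP.

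Monotonicity combines two premises: each attribute pushes the target in one direction only, and the learner knows that direction. Linear thresholds, 1-decision lists, and read-once formulas over $\wedge,\vee,\neg$ satisfy the first premise but not the second. Formulas that satisfy the first are called *unate*. In this work we find out exactly how many attributes can be hidden once the second premise is dropped, and what can be guaranteed once both are dropped.

Section 2 recalls the model, and Section 3 reviews the closest earlier work.

Section 4 extends the monotonicity theorem. Any PAC learner for a class of unate formulas yields a learner that tolerates, in each observation, one hidden attribute of unknown direction and any number of known direction (Theorem 4.2). The choice of hidden attributes may depend arbitrarily on the example.

Section 5 contains our main result, which is that a second hidden attribute is already too much. Unless RP = NP, linear thresholds cannot be learned from observations with two hidden attributes by any efficiently evaluatable hypotheses (Theorem 5.6). The label is always visible, the weights are bounded by an absolute constant, and the required error is an absolute constant. Michael [15, Section 7] asked whether a PAC learnable class can be shown non-learnable independently of representation. Our answer needs only the assumption that he used for proper learning.

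Section 6 treats arbitrary PAC learnable classes. The table summarizes the outcome, and Section 7 lists what remains open.

| PAC learnable class | Always achievable | Not achievable for some class |
|---|---|---|
| Monotone | Error $\varepsilon$, any masking [15] | — |
| Unate | Error $\varepsilon$, one hidden attribute (Theorem 4.2) | A constant error $\varepsilon_0$, two hidden attributes, if RP ≠ NP (Theorem 5.6) |
| Arbitrary | Error $1/3+\varepsilon$, any masking (Theorem 6.1) | Error $1/3-\gamma$, one hidden attribute, under Assumption 6.2 (Theorem 6.3) |

## 2. Consistent learnability

We use the model of [15], writing the target attribute separately as a label.

### 2.1. Observations and conflicts

An *example* for a target concept $c:\{0,1\}^n\to\{0,1\}$ is a pair $(y,c(y))$ drawn from a distribution $\mathcal D$. A *masking process* $\mathtt{mask}$ replaces some of its entries by $*$. It may be randomized and may depend on the whole example. The result is an *observation* $(\rho,b)\in\{0,1,*\}^n\times\{0,1,*\}$, whose distribution is denoted by $\mathtt{mask}(\mathcal D)$. By attributes we always mean the $n$ non-target attributes $x_1,\dots,x_n$. An observation is *complete* if it contains no $*$.

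A *completion* of $\rho$ is a point of $\{0,1\}^n$ that agrees with the visible entries of $\rho$. A hypothesis $h$ predicts $a\in\{0,1\}$ on $\rho$ if it has value $a$ on all completions. Otherwise it predicts "don't know".

**Definition 2.1** *(Conflicts and error).* Let $b\ne *$. A *witness* for $h$ in $(\rho,b)$ is a completion $y$ of $\rho$ with $h(y)=b$. If there is none, then $h$ has a *conflict* with $(\rho,b)$. Observations with a hidden label cause no conflicts. The *error* $\mathrm{err}(h)$ is the probability of a conflict under $\mathtt{mask}(\mathcal D)$.

Thus $\mathrm{err}(h)\le\varepsilon$ is what [15] calls $(1-\varepsilon)$-consistency. For lower bounds it is convenient to specify the distribution of observations directly.

**Lemma 2.2** *(Realizable distributions).* Let $Q$ be a distribution over observations with visible labels, and suppose that $c$ has a witness in every observation in its support. Then $Q=\mathtt{mask}(\mathcal D)$ for a distribution $\mathcal D$ of examples for $c$, and a masking process whose outputs are complete or lie in the support of $Q$.

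**Proof.** Fix a witness $y(o)$ for each observation $o$ in the support. Draw $o$ from $Q$, and let $\mathcal D$ be the law of $(y(o),c(y(o)))$. On an example of positive probability, let $\mathtt{mask}$ follow the conditional law of $o$ given that example. On all other examples, let it hide nothing. □

### 2.2. Learning requirements

Let $\mathcal S_k$ be the class of masking processes that hide at most $k$ attributes in each observation. They may also hide the label.

**Definition 2.3** *(Consistent learnability).* A class $\mathcal C$ is *consistently learnable with sensors in* $\mathcal S_k$ if some algorithm has the following property. For every target in $\mathcal C$, every $\mathcal D$, every $\mathtt{mask}\in\mathcal S_k$, and all $\varepsilon,\delta\in(0,1]$, it draws observations from $\mathtt{mask}(\mathcal D)$ and returns, with probability at least $1-\delta$, a hypothesis of error at most $\varepsilon$. Its running time is polynomial in $n$, $1/\varepsilon$, $1/\delta$, and the size of the target.

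As usual, learners are given a bound on the size of the target, and we treat uniform sampling from a finite set as exact. Hypothesis classes contain the two constants. Our only other requirement is that hypotheses can be evaluated in polynomial time on points of $\{0,1\}^n$.

Theorem 2.2 of [15] converts small error into accuracy on hidden labels, at a rate set by the concealment of the masking process. It applies unchanged to the hypotheses that we construct. In our negative results the label is never hidden, so consistency and accuracy coincide.

## 3. Discussion and related work

### 3.1. Arbitrarily hidden attributes

The closest work is [15]; open problems about the model are also collected in [16]. The idea of filling in hidden values so as to favor the observed label comes from [15, Theorem 4.3].

Our main theorem disagrees with one statement there. Corollary 4.8 of [15] lists linear thresholds over literals as properly consistently learnable. Its derivation introduces separate attributes for $x_i$ and $\overline{x_i}$ and then invokes a learner for monotone thresholds. The underlying reduction, however, requires the hypothesis to use at most one attribute from each such pair, and that learner does not ensure this. The requirement matters: when $x_i$ is hidden, $x_i\vee\overline{x_i}$ predicts $1$, whereas the disjunction of the two new attributes predicts "don't know".

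Theorem 5.6 shows that this gap cannot be repaired unless RP = NP. The same holds for the general claim about read-once formulas in [15], if a single threshold gate counts as such a formula. The monotonicity theorem is unaffected.

Boros, Ibaraki and Makino [8] studied whether a finite data set with missing bits has a consistent extension in a given class, including the class of threshold functions and the class of all Boolean functions. For the latter class, the link between one missing bit and 2-SAT, and the hardness of two missing bits, go back to their work. Our setting makes two further demands. An algorithm must generalize beyond its sample. A hardness proof must produce data that a *linear threshold* explains, yet on which it is hard to find *any* function of small error.

### 3.2. Randomly hidden attributes

Kou, Wang and Meka [13] determine the sample complexity of learning halfspaces with a margin when coordinates are erased independently and the hypothesis is tested on complete inputs. Their lower bound also holds for arbitrary hypotheses, but it is statistical. In the present model polynomially many observations suffice for linear thresholds, by Occam's Razor [6,15], and the obstacle is computational.

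### 3.3. Techniques

In ordinary PAC learning there are barriers to deriving representation-independent hardness from NP-hardness [2], although tradeoffs between time and samples have been derived in this way [5]. Such hardness usually rests on average-case assumptions, as in the work of Daniely and Vardi [10], whose method we follow in Section 6. Partial observations permit a different route, because they impose disjunctive constraints on the values of the hypothesis itself.

Section 5 uses the connection between corners and "number on the forehead" protocols that originates with Chandra, Furst and Lipton [9]. Section 4 combines pairwise separators by a disjunction of conjunctions. This is a familiar device, found for instance in the modular networks of Lu and Ito [14].

## 4. Learnability results

A function has *direction* $1$ in $x_i$ if it is non-decreasing in $x_i$, and *direction* $0$ if it is non-increasing. It is *unate* if it has a direction $\sigma_i$ in every attribute $x_i$.

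### 4.1. Completing observations

**Lemma 4.1** *(Favorable completion).* Let $(\rho,b)$, with $b\neq *$, be an observation of an example for a unate concept $c$. Set each hidden $x_i$ to $\sigma_i$ if $b=1$, and to $1-\sigma_i$ if $b=0$. Then $c$ has value $b$ at the resulting point.

**Proof.** The underlying example has value $b$. Change its hidden attributes to the prescribed values one at a time. By the definition of direction, no change moves the value away from $b$. □

### 4.2. Unateness preserves learnability under one hidden attribute

There are exponentially many ways to guess the directions. We show that it suffices to test the guesses two at a time. The guesses finally selected need not be the directions of any concept that fits the data.

**Theorem 4.2** *(Learnability of unate formulas).* Let $\mathcal C$ be a class of unate formulas that is PAC learnable by $\mathcal H$. Suppose that the learner is told the directions of the target on a set $K\subseteq[n]$, which may be empty. For an arbitrary distribution and masking process, let $\omega$ be the probability that an observation shows its label and hides at least two attributes outside $K$.

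Then a polynomial-time algorithm returns, with probability at least $1-\delta$, a disjunction of conjunctions of members of $\mathcal H$ whose error is at most $\omega+\varepsilon$.

**Proof.** Put
$$I=\{0\}\cup([n]\setminus K),\qquad r=|I|,\qquad \varepsilon'=\frac{\varepsilon}{2r^2},\qquad \delta'=\frac{\delta}{2r^2}.$$
Let $\mathcal L$ be the PAC learner, and let $T$ bound its running time, and hence its output length, with parameters $\varepsilon',\delta'$. Set
$$m=\left\lceil \frac{2}{\varepsilon^2}\left((T+2)r^2+\ln\frac2\delta\right)\right\rceil .$$

Call an observation *usable* if it shows its label and hides at most one attribute outside $K$. Its *type* is the index of that attribute, or $0$ if there is none. For $s\in\{0,1\}$, the *$s$-completion* of a usable observation of type $i$ is formed as in Lemma 4.1, using the known directions on $K$ and the guess $s$ for $\sigma_i$. For type $0$ the guess plays no role. The algorithm is as follows.

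> 1. Draw $m$ observations. Let $P^b_{i,s}$ be the multiset of $s$-completions of the usable ones that have type $i$ and label $b$.
> 2. For all $i,j\in I$ and $s,t\in\{0,1\}$, label the points of $P^1_{i,s}$ by $1$ and those of $P^0_{j,t}$ by $0$. Run $\mathcal L$ for $T$ steps on the uniform distribution over these labelled points. Call $(i,s,j,t)$ *good* if $\mathcal L$ returns a hypothesis $g_{i,s,j,t}$ that mislabels at most $\varepsilon' m$ of them. If both multisets are empty, call the quadruple good and use the constant $0$.
> 3. Find bits $(s_i)_{i\in I}$ such that $(i,s_i,j,s_j)$ is good for all $i,j\in I$. If there are none, return $0$.
> 4. Return $\displaystyle h=\bigvee_{i\in I}\ \bigwedge_{j\in I} g_{i,s_i,j,s_j}$.

Step 3 is an instance of 2-SAT, with a clause $(s_i\ne s)\vee(s_j\ne t)$ for each quadruple that is not good. It is solvable in polynomial time [4], and the other steps also take polynomial time.

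We first show that Step 3 is likely to succeed. Let $\sigma_i$ be true directions of the target, and put $\sigma_0=0$. By Lemma 4.1, the points used for $(i,\sigma_i,j,\sigma_j)$ are labelled according to the target. There are at most $m$ of them, so this quadruple is good with probability at least $1-\delta'$. By a union bound, the true directions solve Step 3 with probability at least $1-\delta/2$.

Now consider any solution $(s_i)$, and abbreviate $g_{ij}=g_{i,s_i,j,s_j}$. Take a usable sample observation of type $i$ with label $1$, and let $y$ be its $s_i$-completion. If $g_{ij}(y)=1$ for all $j$, then $h(y)=1$, so $y$ is a witness. Next take one of type $j$ with label $0$, and let $y$ be its $s_j$-completion. If $g_{ij}(y)=0$ for all $i$, then every conjunction in $h$ is false at $y$, so again $y$ is a witness.

Each conflict with a usable sample observation therefore comes from a point mislabelled by some $g_{ij}$ in Step 2. There are at most $r^2\varepsilon'm=\varepsilon m/2$ such conflicts.

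Finally, $h$ belongs to a family of at most $2^{(T+2)r^2}$ hypotheses that is fixed before the sample is drawn. For each member, consider the event that an observation is usable and in conflict with it. By Hoeffding's inequality and a union bound, the probability of each such event exceeds its sample frequency by at most $\varepsilon/2$, except with probability
$$2^{(T+2)r^2}e^{-m\varepsilon^2/2}\le\delta/2 .$$
Thus, with probability at least $1-\delta$, usable observations contribute at most $\varepsilon$ to $\mathrm{err}(h)$. The others contribute at most $\omega$. □

When $K=[n]$ we have $\omega=0$ and $r=1$, so $h\in\mathcal H$. This recovers Corollary 4.4 of [15], without requiring $\mathcal H$ to be monotone. The case $K=\emptyset$, together with standard PAC algorithms [7,17], gives the following.

**Corollary 4.3** *(One hidden attribute).* Every PAC learnable class of unate formulas is consistently learnable with sensors in $\mathcal S_1$. This includes linear thresholds, 1-decision lists, and unate $k$-CNF and $k$-DNF formulas for fixed $k$.

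## 5. Negative learnability results

We now show that Corollary 4.3 fails for $\mathcal S_2$. A reduction for proper learning can read a truth assignment off the syntax of the hypothesis. Here only the values of the hypothesis are available.

We give each variable of a CNF formula a block of attributes, in which a single $1$ encodes a tuple of numbers. The truth value of the variable is read from the hypothesis at the point where its block has been emptied, so it cannot depend on the variable's own numbers. A clause is tested only when its three numbers are out of balance, and a linear threshold can respond to such an imbalance. The corners theorem then forces a hypothesis that passes the tests to satisfy most clauses when all numbers are balanced.

### 5.1. Tools

We use two published results.

**Theorem 5.1** *(Gap satisfiability; Feige [11, Section 2.1]).* There is a constant $\gamma_0>0$ for which the following problem is NP-hard. The input is a CNF formula in which every clause has three distinct variables and every variable occurs in five clauses. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma_0$ fraction of the clauses.

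**Theorem 5.2** *(Corners; Ajtai and Szemerédi [1]).* For every $\eta>0$ and all sufficiently large $N$, every $A\subseteq[N]^2$ with $|A|\ge\eta N^2$ contains a *corner*, that is, three points $(a_1,a_2)$, $(a_1+d,a_2)$, $(a_1,a_2+d)$ with $d>0$.

The corners theorem is often stated with $d\ne0$. A standard symmetrization gives the form above. By averaging, some $t\in[2N]^2$ has $|A\cap(t-A)|\ge\eta^2N^2/4$. This set is centrally symmetric, so it contains corners of both orientations.

We first put formulas into a convenient form. A literal has *sign* $1$ if it is positive and *sign* $0$ if it is negated. Thus a literal of sign $b$ is true when its variable equals $b$. Two literals of the same sign in the same clause are called *twins*.

**Lemma 5.3** *(Normal form).* Put $\beta=\gamma_0/5$. An instance $\chi$ of Theorem 5.1 can be converted in polynomial time into a CNF formula $\psi$ such that:

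(i) each clause has two or three distinct variables, and at most two literals of each sign;

(ii) each variable occurs in at most five clauses, and in at most one pair of twins;

(iii) if $\chi$ is satisfiable, then $\psi$ has a satisfying assignment under which no two twins are both true;

(iv) if $\chi$ is a negative instance, then every assignment falsifies at least a $\beta$ fraction of the clauses of $\psi$.

**Proof.** Order each clause $\ell_1\vee\ell_2\vee\ell_3$ so that $\ell_1$ and $\ell_2$ have the same sign. Take literals $\lambda_1,\lambda_2,\lambda_3,\mu$ on four fresh variables, where $\lambda_k$ has the sign of $\ell_k$ and $\mu$ has the sign of $\ell_1$. Replace the clause by the five clauses
$$\overline{\lambda_k}\vee\ell_k\quad(k=1,2,3),\qquad \lambda_1\vee\lambda_2\vee\overline\mu,\qquad \mu\vee\lambda_3 .$$
The only twins are $\lambda_1,\lambda_2$ and possibly $\mu,\lambda_3$. Conditions (i) and (ii) follow.

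For (iii), choose $k$ with $\ell_k$ true. Make $\lambda_k$ true and the other two $\lambda$'s false, and make $\mu$ true exactly when $k\le2$. For (iv), note that the five clauses together imply the original one. □

### 5.2. Encoding formulas as observations

Fix $\eta=\beta/4$, and fix $N\ge2$ as in Theorem 5.2. Both are absolute constants. Let $\psi$ be as in Lemma 5.3, with clauses numbered $1,\dots,m$.

*Layouts.* Give each clause three ordered *seats*, one for each of its variables. In a clause with two literals, the third seat goes to a fresh dummy variable that has no literal. Every variable has at most five seats.

A *layout* $z$ places a number from $[2N]$ on each seat. We write $z^v$ for the tuple of numbers on the seats of variable $v$. If clause $j$ receives the triple $(a_1,a_2,a_3)$, its *excess* is
$$e_j(z)=a_3-a_1-a_2 .$$
A triple in $[N]\times[N]\times[2N]$ is *balanced* if its excess is zero, and *raised* if its excess is positive. There are $N^2$ balanced triples and at most $2N^3$ raised ones. A layout is *balanced* if all its triples are balanced. It is *$j$-raised* if the triple of clause $j$ is raised and all others are balanced.

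*Attributes.* There is an attribute $x_{v,\alpha}$ for each variable $v$ and each possible value $\alpha$ of $z^v$. This makes at most $(2N)^5$ attributes per variable. For a layout $z$ and a set $W$ of variables, let $p(z,W)$ be the point that has $x_{v,z^v}=1$ for every $v\notin W$, and has all other attributes equal to $0$. By construction,
$$p(z,\{v\})\ \text{ does not depend on } z^v. \tag{1}$$

*Tests.* Let $V_j^b$ be the set of variables that occur in clause $j$ with sign $b$. For a $j$-raised layout $z$, the *test* $\mathcal O(j,z)$ contains the following observations, for each $b\in\{0,1\}$:

(a) the point $p(z,\emptyset)$ with the attributes $x_{v,z^v}$ for $v\in V_j^b$ hidden, labelled $b$;

(b) if $|V_j^b|=2$, the complete point $p(z,V_j^b)$, labelled $1-b$.

A test has at most three observations, and each hides at most two attributes. The completions of observation (a) are exactly the points $p(z,W)$ with $W\subseteq V_j^b$.

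The distribution $Q_\psi$ chooses a uniform clause $j$, then a uniform $j$-raised layout $z$, and then a uniform member of $\mathcal O(j,z)$. It can be sampled in polynomial time.

**Lemma 5.4** *(From assignments to linear thresholds).* Suppose that $\tau$ satisfies $\psi$ and makes no two twins both true. Then some linear threshold, with integer weights of absolute value at most $56N$, has a witness in every observation of every test.

**Proof.** Give the dummy variables arbitrary values. Let $o_j=-1$ if $\tau$ makes some positive literal of clause $j$ true, and let $o_j=+1$ otherwise.

The quantity $\sum_j o_je_j(z)$ is a signed sum of the numbers on all seats. Grouping its terms by variable gives
$$\sum_j o_je_j(z)=\sum_v f_v(z^v),$$
where each $f_v$ is integer-valued and $|f_v|\le 5\cdot 2N=10N$.

Put $M=23N$ and define
$$\kappa_v=\begin{cases}2M\,(2\tau(v)-1)&\text{if $v$ occurs in a pair of twins and its literal there is false},\\ M\,(2\tau(v)-1)&\text{otherwise.}\end{cases}$$
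This is well defined by Lemma 5.3(ii). Let $c(y)=1$ exactly when $\Lambda(y)>0$, where
$$\Lambda(y)=\sum_v\kappa_v+\sum_{v,\alpha}\bigl(f_v(\alpha)-\kappa_v\bigr)\,y_{v,\alpha}.$$
The weights have absolute value at most $10N+2M=56N$.

Fix a $j$-raised layout $z$. All excesses other than $e_j(z)$ vanish, so
$$\Lambda(p(z,W))=\sum_{v\in W}\kappa_v+\Bigl(o_je_j(z)-\sum_{v\in W}f_v(z^v)\Bigr).$$
Here $0<e_j(z)\le2N$. For $|W|\le2$, the term in parentheses has absolute value at most $22N<M$. We draw three conclusions.

1. We have $c(p(z,\emptyset))=1$ if and only if $o_j=+1$.
2. We have $c(p(z,\{v\}))=\tau(v)$ for every variable $v$.
3. If $|V_j^b|=2$, then $c(p(z,V_j^b))=1-b$. Indeed, a true twin of sign $b$ has $\kappa_v=(2b-1)M$, and a false one has $\kappa_v=-2(2b-1)M$. At most one is true, so the two values sum to $-(2b-1)M$ or $-4(2b-1)M$.

Conclusion 3 handles the observations of kind (b).

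Consider the observation of kind (a) with label $1$. If $o_j=+1$, then $p(z,\emptyset)$ is a witness. Otherwise some $v\in V_j^1$ has $\tau(v)=1$, and $p(z,\{v\})$ is a witness.

Consider the observation of kind (a) with label $0$. If $o_j=-1$, then $p(z,\emptyset)$ is a witness. Otherwise no positive literal of the clause is true. Since $\tau$ satisfies the clause, some $v\in V_j^0$ has $\tau(v)=0$, and $p(z,\{v\})$ is a witness. □

For the converse, let $h$ be an arbitrary Boolean function of the attributes. Each layout $z$ defines an assignment
$$\tau_z(v)=h\bigl(p(z,\{v\})\bigr).$$

**Lemma 5.5** *(From hypotheses to assignments).* For a uniformly random balanced layout $z$, the expected fraction of clauses falsified by $\tau_z$ is at most $\eta+6N^3\,\mathrm{err}(h)$, where the error is measured under $Q_\psi$.

**Proof.** We first show that if $z$ is $j$-raised and $h$ has no conflict with $\mathcal O(j,z)$, then $\tau_z$ satisfies clause $j$. Let $b=1-h(p(z,\emptyset))$. The observation of kind (a) with label $b$ has a witness $p(z,W)$ with $W\subseteq V_j^b$. The choice of $b$ excludes $W=\emptyset$, and the observation of kind (b) excludes $|W|=2$. Hence $W=\{v\}$ for some $v\in V_j^b$. Then $\tau_z(v)=b$, which makes the literal of $v$ true.

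Next, define a *context* to be a clause $j$ together with balanced triples for all other clauses. Fix a context, and write $z(a_1,a_2,a_3)$ for the layout that extends it by giving clause $j$ the triple $(a_1,a_2,a_3)$. Put
$$A=\bigl\{(a_1,a_2)\in[N]^2:\ \tau_{z(a_1,a_2,a_1+a_2)}\text{ falsifies clause }j\bigr\}.$$
Call the context *bad* if $|A|\ge\eta N^2$.

In a bad context, $A$ contains a corner $(a_1,a_2)$, $(a_1+d,a_2)$, $(a_1,a_2+d)$. Consider the layout
$$z^\ast=z(a_1,\ a_2,\ a_1+a_2+d).$$
It is $j$-raised, since $d>0$ and $(a_1+d)+a_2\le2N$. Compare it with the balanced layouts
$$\begin{aligned} z_1&=z(a_1+d,\ a_2,\ a_1+a_2+d),\\ z_2&=z(a_1,\ a_2+d,\ a_1+a_2+d),\\ z_3&=z(a_1,\ a_2,\ a_1+a_2).\end{aligned}$$
Each $\tau_{z_k}$ falsifies clause $j$, and $z_k$ differs from $z^\ast$ only on the $k$-th seat of that clause. If $v$ occupies this seat, then (1) gives $\tau_{z^\ast}(v)=\tau_{z_k}(v)$. So the literal of $v$ in clause $j$, if it has one, is false under $\tau_{z^\ast}$. This holds for $k=1,2,3$, and therefore $\tau_{z^\ast}$ falsifies clause $j$. By the first paragraph, $h$ has a conflict with some member of $\mathcal O(j,z^\ast)$.

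Let $q$ be the fraction of contexts that are bad. The distribution $Q_\psi$ picks a uniform context, then one of at most $2N^3$ raised triples, and then one of at most three observations. Hence $\mathrm{err}(h)\ge q/(6N^3)$.

The expected fraction of clauses falsified at a uniform balanced layout equals the average of $|A|/N^2$ over all contexts. This average is at most $\eta+q$, which proves the lemma. □

### 5.3. Non-learnability of linear thresholds

**Theorem 5.6** *(Representation-independent hardness with two hidden attributes).* There are absolute constants $B$ and $\varepsilon_0>0$ with the following property. Let $\mathcal C$ be the class of linear thresholds over $\{0,1\}^n$ with integer weights in $[-B,B]$. Suppose that, for every target in $\mathcal C$, every distribution, and every masking process in $\mathcal S_2$ that never hides the label, a polynomial-time algorithm returns with probability at least $1/2$ a polynomial-time evaluatable hypothesis of error at most $\varepsilon_0$. Then RP = NP.

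**Proof.** Take $B=56N$ and $\varepsilon_0=\eta/(6N^3)$. Given an instance $\chi$ of Theorem 5.1, run the following algorithm.

> Construct $\psi$. Simulate the learner on observations from $Q_\psi$, and reject if it does not return a hypothesis $h$ within its time bound. Draw a uniform balanced layout $z$, and compute $\tau_z$ by evaluating $h$ once for each variable. Accept if $\tau_z$ falsifies less than a $\beta$ fraction of the clauses of $\psi$.

The number of attributes is linear in the size of $\chi$, and members of $\mathcal C$ have descriptions of polynomial size. The algorithm therefore runs in polynomial time. By Lemma 5.3(iv), it never accepts a negative instance.

Suppose that $\chi$ is satisfiable. By Lemmas 5.3(iii), 5.4 and 2.2, the distribution $Q_\psi$ arises from a target in $\mathcal C$ and a masking process in $\mathcal S_2$ that never hides the label. With probability at least $1/2$, the learner returns $h$ with $\mathrm{err}(h)\le\varepsilon_0$. For such an $h$, Lemma 5.5 bounds the expected fraction of falsified clauses by $2\eta=\beta/2$. By Markov's inequality, the algorithm then accepts with probability at least $1/2$.

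Satisfiable instances are thus accepted with probability at least $1/4$, and negative instances with probability $0$. Repeating the algorithm gives NP ⊆ RP. □

**Corollary 5.7** *(Exact number of tolerable hidden attributes).* Assume RP ≠ NP. For each integer $k\ge0$, the following are equivalent:

(i) every PAC learnable class of unate formulas is consistently learnable with sensors in $\mathcal S_k$;

(ii) linear thresholds are consistently learnable with sensors in $\mathcal S_k$;

(iii) $k\le1$.

**Proof.** Linear thresholds are unate and PAC learnable, so (i) implies (ii). Theorem 5.6 shows that (ii) implies (iii), and Corollary 4.3 shows that (iii) implies (i). □

## 6. Learnability without unateness

It remains to ask whether Theorem 4.2 needs unateness, and what can be guaranteed for a class that is only known to be PAC learnable.

### 6.1. A guarantee for all classes

**Theorem 6.1** *(Error one third is attainable).* For every PAC learnable class there is a polynomial-time algorithm that, under any distribution and any masking process, returns with probability at least $1-\delta$ a hypothesis of error at most $1/3+\varepsilon$.

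**Proof.** Let $\pi$ be the parity of all attributes, and let $\alpha$ be the probability of a complete observation. Neither $\pi$ nor $\overline\pi$ has a conflict with an incomplete observation, and exactly one of them has a conflict with each complete one. Thus $\mathrm{err}(\pi)+\mathrm{err}(\overline\pi)=\alpha$.

Estimate both errors to within $\varepsilon/2$. If an estimate is at most $1/3+\varepsilon/2$, return the corresponding formula. Otherwise both errors exceed $1/3$, so $\alpha>2/3$. In that case run the PAC learner, with error parameter $\varepsilon$, on complete observations obtained by rejection sampling. Its hypothesis has error at most $(1-\alpha)+\alpha\varepsilon\le1/3+\varepsilon$.

With polynomially many draws, the estimation, the rejection sampling, and the PAC learner each fail with probability at most $\delta/3$. □

### 6.2. Optimality of the guarantee

The matching lower bound rests on Goldreich's generator [12] with the predicate proposed by Applebaum and Lovett [3]. The following statement is implied by the XOR-MAJ assumption of Daniely and Vardi [10, Section 2.2]. Only Theorem 6.3 depends on it.

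**Assumption 6.2** *(XOR-MAJ generator).* For every integer $s\ge2$ there are constants $a,a'\ge1$ with the following property. Draw a uniform seed $w\in\{0,1\}^k$, and draw $k^s$ independent uniform tuples $(i_1,\dots,i_{a+a'})$ of distinct indices from $[k]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the corresponding bits
$$w_{i_1}\oplus\dots\oplus w_{i_a}\oplus\mathrm{MAJ}(w_{i_{a+1}},\dots,w_{i_{a+a'}})$$
from independent uniform bits with advantage greater than $1/3$ for all large $k$.

**Theorem 6.3** *(Error one third is optimal).* Let $\mathcal G$ be the class of concepts
$$c(y,u)=[\pi(y)\ne u]\wedge[\theta(y)=u],\qquad y\in\{0,1\}^d,\quad u\in\{0,1\},$$
where $\pi$ is a parity and $\theta$ is a linear threshold. This class is PAC learnable. Under Assumption 6.2, for every constant $\gamma>0$, no polynomial-time algorithm learns $\mathcal G$ to error $1/3-\gamma$ with probability $9/10$. This holds even if the label is always visible and no attribute other than $u$ is ever hidden.

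**Proof.** We first give a PAC learner. For each $u$, let $A_u$ be the affine hull over $\mathbb F_2$ of those $y$ for which $(y,u)$ is a positive sample point. Take $A_u=\emptyset$ if there are none. Then $A_u\subseteq\{y:\pi(y)\neq u\}$. So the labels of the sample points $(y,u)$ with $y\in A_u$ agree with a linear threshold in $y$, and linear programming finds such a threshold $\theta_u$. The hypothesis $[y\in A_u]\wedge\theta_u(y)$ agrees with the whole sample. There are $2^{O(d^2)}$ functions of this form, so Occam's Razor [6] applies.

Now suppose that a learner as in the statement exists. Put $d=2k$, and let the polynomial $T(k)$ bound its running time on targets whose threshold has weights in $\{0,1\}$. Choose $s$ so that $k^s\ge k(T(k)+k)$ for large $k$, and take $a,a'$ from Assumption 6.2.

Encode a tuple by the vector $y\in\{0,1\}^{2k}$ whose first half indicates its first $a$ indices and whose second half indicates the remaining ones. The generator's bit is then $\pi(y)\oplus\theta(y)$, where
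$$\pi(y)=\bigoplus_{i\le k} w_iy_i,\qquad \theta(y)=\Bigl[\sum_{i\le k} w_iy_{k+i}>a'/2\Bigr].$$
For the corresponding $c\in\mathcal G$, this bit equals $c(y,0)\vee c(y,1)$. The distinguisher reads its input as a stream of pairs $(y,b)$ and works as follows.

> To produce an observation, choose $r\in\{0,1,*\}$ uniformly. If $r=*$, read pairs until $b=1$; otherwise read pairs until $b=0$. Output $((y,r),b)$. Run the learner on such observations, and reject if it returns no hypothesis within time $T(k)$. Accept if its hypothesis has conflicts with at most a $1/3-\gamma/2$ fraction of $k$ fresh observations.

Each conflict is checked with at most two evaluations. We first analyze the distinguisher on an unlimited stream.

If the bits come from the generator, then for each fixed seed the observations are independent and identically distributed, and $c$ has a witness in each of them. By Lemma 2.2, the learner's guarantee applies. By Hoeffding's inequality, the distinguisher accepts with probability at least $9/10-o(1)$.

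If the bits are uniform, then $y$ is independent of $r$. For every $y$, every function $h$ has a conflict with at least one of
$$((y,0),0),\qquad((y,1),0),\qquad((y,*),1).$$
Every hypothesis therefore has error at least $1/3$, and the distinguisher accepts with probability $o(1)$.

It remains to bound the length of the stream. With probability $1-o(1)$ the seed has $k/2\pm k^{2/3}$ ones, and we restrict the analysis above to such seeds. The $a+a'$ seed bits selected by a random tuple are then within $o(1)$ of uniform in total variation. Since $a\ge1$, each value of $b$ has probability at least $1/3$ for large $k$. The same is true for uniform bits.

Hence, except with probability $(T(k)+k)(2/3)^k=o(1)$, no observation consumes more than $k$ pairs, and $k^s$ pairs suffice. The distinguishing advantage is at least $9/10-o(1)$, contradicting Assumption 6.2. □

## 7. Outlook and future directions

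Unateness preserves learnability when one attribute of unknown direction is hidden. With two hidden attributes, even linear thresholds with bounded weights are NP-hard to learn by any hypothesis. Knowledge of the directions is therefore essential to the monotonicity theorem of [15].

Several questions remain. The constant $\varepsilon_0$ comes from the corners theorem and is very small, while Theorem 6.1 achieves error close to $1/3$. What is the least error efficiently attainable for linear thresholds? Does Theorem 5.6 hold for weights in $\{-1,0,1\}$? For which unate classes can the hypothesis of Theorem 4.2 be made proper?
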